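# Self-Exciting Estimator Ensembles for Auto-Optimisation Control under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual control of exploration and exploitation (DCEE) replaces the dither of extremum seeking by an ensemble of gradient estimators, but its convergence theory assumes persistent excitation. This paper asks whether an ensemble can find the optimum using only the excitation it generates, and how many estimators this takes. Let the reward have $m$ unknown linear parameters. If the estimators share their data and a learning rate obeying the usual step-size bound, no ensemble size sustains excitation for a quadratic reward with $m\ge3$. We then introduce *cross-learning*, in which each estimator learns only at the operating points proposed by the others. For bounded regressors, Gaussian sensor noise, a small constant learning rate and a random initial ensemble whose regressors have full rank, $m+1$ estimators suffice. The loop excites itself, and the ensemble converges to a conditioned product Gaussian law. At a regular optimum the conditioning is exponentially small in the inverse learning rate, so the estimates become nearly independent samples centred at the true parameter. Cross-learning with $m$ estimators can fail at every learning rate. For a quadratic reward of known curvature and a polynomial photovoltaic model, with suitably extended set-point maps, we determine the order of the exponential convergence rate.

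***Note to Practitioners.*** Estimators that share their measurements and learning rate come to agree even when they are wrong. The proposed controller visits the set-point recommended by one estimator and gives the resulting measurement to another. Sensor noise then maintains enough disagreement to probe the plant. No perturbation signal, covariance matrix or noise variance is needed. The guarantees concern a static environment with Gaussian noise, and convergence is slow when the noise or the learning rate is very small.

## I. Introduction

A controller that seeks an unknown optimum must keep collecting informative data while it tries to stand still. Acting on the current estimate alone can stop learning too early [2]. Extremum seeking therefore adds a dither [3], and recent work adjusts the amplitude of the injected signal to the estimation uncertainty [4].

Li, Chen, Yang and Yan [1] proposed to dispense with the injected signal. Their DCEE controller runs $N$ gradient estimators and uses their disagreement to guide exploration. They suggest that sufficiently many estimators keep the average estimate excited and average out the noise. However, their theorems assume persistent excitation (PE), and $N$ is left to experiment. The recent numerical development of DCEE in [5] also leaves closed-loop convergence open. This raises a natural question: *can an ensemble find the optimum on its own excitation, and how large must it be?*

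The closest results on ensemble size concern ensemble sampling for linear bandits [6], where least-squares estimators are trained on artificially perturbed rewards. Over a horizon $T$, order $m\log T$ members match the regret of Thompson sampling, while $m/2$ members can fail [7]; see also [8]. Ensembles trained on separate batches of data have been analysed for finite decision problems [9]. These works bound regret. They do not identify the closed-loop distribution of the ensemble or treat constant-gain gradient estimators.

This paper shows that the answer depends on which estimator receives which measurement. There are three main contributions.

1. With shared data and a common admissible learning rate, only $O(\log T)$ of the first $T$ time windows are exciting for a quadratic reward with $m\ge3$, however large $N$ is (Theorem 1).
2. With cross-learning, Gaussian noise, bounded regressors, an admissible learning rate and a random full-rank initialisation, $m+1$ estimators make a positive fraction of the windows exciting. We identify the limiting law without assuming PE, concavity or smoothness (Theorem 2). At a regular optimum this yields a tracking bound and confidence regions (Corollary 1). For cross-learning, $m+1$ cannot be reduced in general (Theorem 3).
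3. For two model classes with specified set-point maps, we determine the order of the convergence rate in the learning rate and noise level (Theorems 5 and 6). For the quadratic class, no controller responds to small changes of the optimum faster by more than a constant factor (Corollary 2).

Several ingredients have precedents. Separating the estimator that selects from the one that evaluates is the idea of double Q-learning [10]. Moving one particle in a direction determined by the others is the basis of ensemble Monte Carlo [11], [12]. There, too, the ensemble size must exceed the dimension, and ergodicity results are available [13], [14]. Our elementary update has the law of Adler's Gaussian relaxation step [15], with the Crank–Nicolson normalisation [16]. These samplers know their target and generate their own random numbers. Here the target is unknown, the sensor supplies the randomness, and the directions are dictated by a nonlinear and possibly discontinuous optimiser.

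Section II states the problem and treats shared data. Section III develops cross-learning for a single integrator, and Section IV extends it to linear systems. Sections V and VI establish the rates for a quadratic reward and for maximum power point tracking (MPPT). Section VII concludes.

## II. Problem Statement

### A. Reward Model and Self-Excitation

The reward and its measurement are

$$J(\theta,y)=\phi_0(y)+\phi(y)^{\mathsf T}\theta,\qquad J(k)=J(\theta^*,y(k))+v(k).\tag{1}$$

Here $\theta^*\in\mathbb R^m$ is unknown, $y\in\mathcal Y\subseteq\mathbb R^q$ is the output, and $\phi_0,\phi$ are known. A known map $l:\mathbb R^m\to\mathcal Y$ assigns a set-point to each estimate, and $r^*=l(\theta^*)$ is the optimum. Usually $l(\theta)$ maximises $J(\theta,\cdot)$. At parameter values known to be impossible, $l$ may be chosen freely.

Let $n_{W,\beta}(T)$ count the times $t<T$ at which

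$$\sum_{k=t}^{t+W-1}\phi(y(k))\phi(y(k))^{\mathsf T}\ge\beta I .\tag{2}$$

PE requires (2) at every $t$. We call a trajectory *self-exciting* under the weaker condition that $\liminf_{T\to\infty} n_{W,\beta}(T)/T>0$ for some $W$ and $\beta>0$.

The following lemma is a form of Halperin's argument [17]. It will be applied to both matrices and transition operators.

**Lemma 1.** Let $P_1,\dots,P_n$ be self-adjoint operators on a Hilbert space with $0\le P_a\le I$. Put $P=P_n\cdots P_1$ and $\Delta=\|f\|^2-\|Pf\|^2$. Then, for every $a$,

$$\|f-P_a\cdots P_1f\|^2\le n\Delta,\qquad \langle f,(I-P_a)f\rangle\le n\Delta .\tag{3}$$

Moreover, $P^k$ converges strongly to the orthogonal projection onto $\bigcap_a\ker(I-P_a)$.

*Proof:* Write $f_a=P_a\cdots P_1f$ and $\Delta_a=\|f_{a-1}\|^2-\|f_a\|^2$. Since $(I-P_a)^2\le I-P_a\le I-P_a^2$,

$$\|f_{a-1}-f_a\|\le\|(I-P_a)^{1/2}f_{a-1}\|\le\sqrt{\Delta_a}.$$

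Thus both $\|f-f_a\|$ and $\|(I-P_a)^{1/2}f\|$ are at most $\sum_{b\le a}\sqrt{\Delta_b}\le\sqrt{n\Delta}$.

It follows that $\ker(I-P)=\bigcap_a\ker(I-P_a)=\ker(I-P^*)$. The orthogonal complement of this space is the closure of the range of $I-P$. On that range,

$$\|P^k(I-P)f\|^2\le n\big(\|P^kf\|^2-\|P^{k+1}f\|^2\big)\to0.\qquad\blacksquare$$

### B. Ensembles with Shared Data

In [1], every estimator uses every measurement:

$$\theta_i(k+1)=\theta_i(k)-\eta_i\phi(y(k))\big[J(\theta_i(k),y(k))-J(k)\big].\tag{4}$$

Consider the reward

$$J(\theta,y)=\theta^{\mathsf T}y-\tfrac12\|y\|^2,\qquad y\in\mathbb R^m,\tag{5}$$

and a controller of the form

$$y(k+1)=\alpha_0(k)y(k)+\sum_{i=1}^N\alpha_i(k)\theta_i(k),\tag{6}$$

whose coefficients are bounded by a fixed polynomial in $\|y(k)\|$, $|J(k)|$ and $\max_i\|\theta_i(k)\|$.

The dual controller of [1], with $l(\theta)=\theta$ and bounded step sizes, has this form. Its exploitation and exploration terms are polynomials in the inner products of $y,\theta_1,\dots,\theta_N$, so their gradients are linear combinations of these vectors.

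**Theorem 1.** Consider (4)–(6) with $m\ge3$, any $N$, and i.i.d. noise of finite variance. Suppose the rates $\eta_i>0$ take at most $m-2$ distinct values. Almost surely, on the event that $\eta_i\|y(k)\|^2\le1$ for all $i$ and $k$,

$$n_{W,\beta}(T)=O(\log T)\quad\text{for every }W\text{ and }\beta>0.$$

*Proof:* By the Borel–Cantelli lemma, $|v(k)|=O(k)$ almost surely. The matrices $I-\eta_iy(k)y(k)^{\mathsf T}$ lie between $0$ and $I$, so $\|\theta_i(k)\|=O(k^2)$. Hence the prediction errors in (4) and the coefficients in (6) grow at most polynomially. Constants below may depend on the trajectory, $W$ and $\beta$.

Select disjoint windows satisfying (2) greedily. This keeps at least one in every $W$ exciting windows. If $\eta_i=\eta_j$, each step multiplies $\theta_i-\theta_j$ by $I-\eta_iyy^{\mathsf T}$. By (3), each selected window multiplies its squared norm by at most $1-\eta_i\beta/W^2$. At the start $t$ of the $a$th selected window, all such differences are therefore at most $C\rho^a$, for some $\rho\in(0,1)$.

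Choose a unit vector $w$ orthogonal to $y(t)$ and to one estimate $\theta_i(t)$ for each distinct rate. This imposes at most $m-1$ conditions. The quantity

$$z(k)=\max\{|w^{\mathsf T}y(k)|,\ \max_i|w^{\mathsf T}\theta_i(k)|\}$$

satisfies $z(t)\le C\rho^a$. By (4) and (6), it also satisfies $z(k+1)\le C(k+2)^cz(k)$. Testing (2) with $w$ gives $\beta\le C'\rho^{2a}(t+W+2)^{2cW}$. Hence $a=O(\log(t+2))$. ∎

**Remark 1.** The step-size condition is the one used in the analysis of [1]. For (5) with a common rate, the PE assumption of [1] therefore fails almost surely whenever that condition holds. Excitation removes the disagreement on which further excitation depends.

## III. Cross-Learning for Single Integrator

### A. Algorithm Development

Consider $y(k+1)=y(k)+u(k)$ and an ensemble $\Theta=(\theta_1,\dots,\theta_N)$ with $N\ge2$. Run cyclically through the ordered pairs $(i,j)$, $i\ne j$, in lexicographic order. When the pair at time $k$ is $(i,j)$, estimator $j$ chooses the output and only estimator $i$ learns:

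$$\begin{aligned}
y(k)&=l(\theta_j(k)),\\
\theta_i(k+1)&=\theta_i(k)-\frac{\eta\,\phi(y(k))}{1+\eta\|\phi(y(k))\|^2/2}\big[J(\theta_i(k),y(k))-J(k)\big].
\end{aligned}\tag{7}$$

The next set-point is known once $J(k)$ has been measured, so the input $u(k)=y(k+1)-y(k)$ is causal. We call the $N-1$ consecutive steps of one learner a *round*, and the full cycle of $S=N(N-1)$ steps a *sweep*.

**Remark 2.** Rule (7) replaces the variance-gradient term of [1] by visits to the individual set-points. These visits alone are not enough: for (5) with shared data, they also define a controller of the form (6).

### B. Convergence Analysis

**Assumption 1.** The noises $v(k)$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. The initial ensemble is independent of them and has a density.

**Assumption 2.** The set $\mathcal Y$ is bounded, $\phi$ and $l$ are Borel measurable, $\|\phi\|\le L$ on $\mathcal Y$, and $0<\eta L^2\le2$.

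Define

$$\tau=\eta\sigma^2/2,\qquad \nu=\mathcal N(\theta^*,\tau I_m),\qquad \pi=\nu^{\otimes N},$$

$$\psi=\phi\circ l,\qquad\psi_j=\psi(\theta_j),\qquad Q_i=\sum_{j\ne i}\psi_j\psi_j^{\mathsf T},\qquad\lambda_i=\lambda_{\min}(Q_i).$$

Let $\mathcal G$ be the set of ensembles for which $\psi_1,\dots,\psi_N$ span $\mathbb R^m$. Membership of $\mathcal G$ can be checked without knowing $\theta^*$. Norms and inner products of functions refer to $L^2(\pi)$, and $\mathcal E_i$ denotes integration over $\theta_i$ with respect to $\nu$.

For a matrix with $\|M\|\le1$ and a standard Gaussian vector $\zeta$, define the Mehler operator

$$(\Gamma(M)f)(\theta)=\mathbb E f\big(\theta^*+M(\theta-\theta^*)+\sqrt\tau(I-MM^{\mathsf T})^{1/2}\zeta\big).$$

We use its standard properties [18, Ch. 4]. It is a Markov operator preserving $\nu$, with $\Gamma(M)^*=\Gamma(M^{\mathsf T})$ and $\Gamma(M)\Gamma(M')=\Gamma(M'M)$. On mean-zero functions in $L^2(\nu)$, its norm is at most $\|M\|$.

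**Lemma 2.** Under Assumptions 1 and 2, the transition operator $\mathcal T_{ij}$ of step $(i,j)$ is self-adjoint on $L^2(\pi)$, and $0\le\mathcal T_{ij}\le I$. In particular, every step preserves $\pi$.

On densities with respect to $\pi$, round $i$ acts as $\mathcal R_i=\Gamma(M_i)$ in the variable $\theta_i$. The matrix $M_i$ depends only on the other estimates, and

$$I-M_iM_i^{\mathsf T}\ge\frac{\eta}{2N^2}Q_i.\tag{8}$$

*Proof:* Put $\gamma_j=\eta/(1+\eta\|\psi_j\|^2/2)$ and $F_j=I-\gamma_j\psi_j\psi_j^{\mathsf T}$. Assumption 2 gives $\eta/2\le\gamma_j\le\eta$ and $0\le F_j\le I$. The update is

$$\theta_i-\theta^*\ \longmapsto\ F_j(\theta_i-\theta^*)+\gamma_j\psi_jv.$$

Since $2-\gamma_j\|\psi_j\|^2=2\gamma_j/\eta$, the noise covariance is

$$\sigma^2\gamma_j^2\psi_j\psi_j^{\mathsf T}=\tau(I-F_j^2).$$

Because $j\ne i$, the matrix $F_j$ does not depend on $\theta_i$. With the other estimates fixed, $\mathcal T_{ij}$ is therefore $\Gamma(F_j)=\Gamma(F_j^{1/2})^2$. This proves the first assertion.

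By self-adjointness, densities evolve under the same operators. Hence $M_i$ is a product of the matrices $F_j$, $j\ne i$. Applying (3) to the product $M_i^{\mathsf T}$ gives

$$\tfrac\eta2(\psi_j^{\mathsf T}x)^2\le N\big(\|x\|^2-\|M_i^{\mathsf T}x\|^2\big).$$

Summing over $j\ne i$ proves (8). ∎

Invariance does not imply convergence, because the loop may have conserved quantities. The next lemma excludes them on $\mathcal G$ as soon as there is one spare estimator.

**Lemma 3.** Let Assumptions 1 and 2 hold and let $N\ge m+1$. If $h\in L^2(\pi)$ is fixed by every $\mathcal T_{ij}$, then $h$ is almost everywhere constant on $\mathcal G$.

*Proof:* We may assume $\pi(\mathcal G)>0$. On $\{\lambda_i>0\}$, (8) gives $\|M_i\|<1$. Since $\mathcal R_ih=h$, it follows that $h=\mathcal E_ih$ almost everywhere on that set.

Let $\mathcal B$ be the set of tuples $z=(z_1,\dots,z_m)$ for which $\psi(z_1),\dots,\psi(z_m)$ is a basis. For an injection $\iota:\{1,\dots,m\}\to\{1,\dots,N\}$, write $\theta_\iota=(\theta_{\iota(1)},\dots,\theta_{\iota(m)})$. If $i$ is outside the range of $\iota$, the event $\{\theta_\iota\in\mathcal B\}$ implies $\lambda_i>0$ and does not involve $\theta_i$. Thus $h\mathbf 1_{\{\theta_\iota\in\mathcal B\}}$ is fixed by every such $\mathcal E_i$. Consequently there is an almost everywhere unique function $H_\iota$ on $\mathcal B$ with

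$$h(\Theta)=H_\iota(\theta_\iota)\quad\text{a.e. on }\{\theta_\iota\in\mathcal B\}.$$

Suppose $\iota$ and $\iota'$ differ only at position $a$. Let $z'$ be obtained from $z$ by replacing $z_a$ with $z_a'$. Then $H_\iota(z)=H_{\iota'}(z')$ for almost every $(z,z_a')$ such that $z,z'\in\mathcal B$. With the other entries fixed, $z_a$ and $z_a'$ range independently over the same set. By Fubini's theorem, both sides equal one function of those other entries. Hence $H_\iota=H_{\iota'}$, and this function is unchanged by replacing entry $a$ within $\mathcal B$, up to null sets.

Since $N>m$, any two injections are connected by changes of one position, using an unused index to perform swaps. All the $H_\iota$ therefore equal one function $H$. Comparing injections with the same range shows that $H$ is symmetric.

Finally, draw $z$ and $z'$ independently from $\nu^{\otimes m}$ conditioned on $\mathcal B$. Almost surely, the finitely many replacement and permutation identities involving distinct entries of $(z,z')$ all hold. The Steinitz exchange lemma leads from $z$ to a permutation of $z'$ by single replacements within $\mathcal B$. Hence $H(z)=H(z')$, and $H$ is constant. The events $\{\theta_\iota\in\mathcal B\}$ cover $\mathcal G$, which completes the proof. ∎

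**Theorem 2.** Let Assumptions 1 and 2 hold, let $N\ge m+1$, and suppose $\Theta(0)\in\mathcal G$ almost surely. There is a set $\mathcal C\supseteq\mathcal G$, independent of the initial law, such that the following hold with $\pi_{\mathcal C}=\pi(\,\cdot\mid\mathcal C)$.

1. The law of $\Theta(k)$ converges to $\pi_{\mathcal C}$ in total variation. If $\mathcal G$ has full Lebesgue measure, the limit is exactly $\mathcal N(\theta^*,\frac{\eta\sigma^2}{2}I)^{\otimes N}$.
2. For every bounded Borel function $h$, almost surely,
$$\frac1T\sum_{k<T}h(y(k))\ \longrightarrow\ \frac1N\sum_{j=1}^N\int h(l(\theta_j))\,d\pi_{\mathcal C}.$$
3. The trajectory is almost surely self-exciting.

*Proof:* Let $\mathcal T=\mathcal R_N\cdots\mathcal R_1$, and let $\mathcal H$ be the common fixed space of the $\mathcal T_{ij}$. For a step $\Theta\to\Theta'$ started from $\pi$,

$$\mathbb E\big(h(\Theta')-h(\Theta)\big)^2=2\langle h,(I-\mathcal T_{ij})h\rangle.\tag{9}$$

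Thus $\mathcal H$ consists of the square-integrable quantities that every step conserves almost surely. Any square-integrable function of an element of $\mathcal H$ is again in $\mathcal H$.

By Lemma 1, the projection $g$ of $\mathbf 1_{\mathcal G}$ onto $\mathcal H$ equals $\lim_a\mathcal T^a\mathbf 1_{\mathcal G}$, so $g\ge0$. Put $\mathcal C=\{g>0\}$. Then $\mathbf 1_{\mathcal C}\in\mathcal H$ and

$$\pi(\mathcal G\setminus\mathcal C)=\langle 1-\mathbf 1_{\mathcal C},g\rangle=0.$$

After adding a null set, $\mathcal C\supseteq\mathcal G$.

By Lemma 3, any $h\in\mathcal H$ equals a constant $c$ on $\mathcal G$. Then

$$\langle|h-c|,g\rangle=\langle|h-c|,\mathbf 1_{\mathcal G}\rangle=0,$$

so $h=c$ on $\mathcal C$ as well. For a probability density $f\in L^2(\pi)$ supported in $\mathcal C$, the difference $f-\mathbf 1_{\mathcal C}/\pi(\mathcal C)$ is therefore orthogonal to $\mathcal H$. Lemma 1 gives $\mathcal T^af\to\mathbf 1_{\mathcal C}/\pi(\mathcal C)$.

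Every step fixes this limit and is a contraction in $L^1(\pi)$. The convergence consequently extends, in $L^1(\pi)$, to all densities supported in $\mathcal C$ and to times within a sweep. This proves 1).

Started from $\pi_{\mathcal C}$, successive sweeps form a stationary Markov sequence. It is ergodic, since every invariant set has probability zero or one. Each estimator chooses the output $N-1$ times per sweep, so Birkhoff's theorem gives 2). Almost sure statements carry over to the given initial law, which is absolutely continuous with respect to $\pi_{\mathcal C}$.

Finally, $\pi(\mathcal G)>0$ implies $\pi_{\mathcal C}(\lambda_1\ge\beta)>0$ for some $\beta>0$. The Gram matrix of the first round of a sweep is $Q_1$. Birkhoff's theorem gives 3) with $W=N-1$. ∎

A local condition makes the conditioning on $\mathcal C$ negligible.

**Assumption 3 (regular optimum).** In a ball of radius $\varrho\in(0,\infty]$ about $\theta^*$, the set $\{\theta:w^{\mathsf T}\psi(\theta)=0\}$ is Lebesgue null for every $w\ne0$, and $\|l(\theta)-r^*\|\le\kappa\|\theta-\theta^*\|$.

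**Remark 3.** Let $\mathcal Y$ be compact, let $\phi_0,\phi$ be continuous, and let $l$ select a global maximiser. Suppose that:

- $r^*$ is the unique maximiser of $J(\theta^*,\cdot)$, is interior, and has a nonsingular Hessian;
- near $r^*$, the functions $\phi_0,\phi$ are analytic and the components of $\phi$ are linearly independent;
- the Jacobian of $\phi$ at $r^*$ has rank $q$.

The implicit function theorem then makes $l$ a smooth submersion near $\theta^*$. The zero set of $w^{\mathsf T}\phi$ near $r^*$ is null, and so is its preimage near $\theta^*$. Thus Assumption 3 holds, even if the reward has many local maxima.

**Corollary 1.** Let the hypotheses of Theorem 2 and Assumption 3 hold. Put $\varepsilon=m2^{m/2}e^{-\varrho^2/(4\tau)}$. The limiting law is within $\varepsilon$ of $\pi$ in total variation, and

$$\limsup_{k\to\infty}\mathbb E\|y(k)-r^*\|^2\le\tfrac12\kappa^2m\eta\sigma^2+2\varepsilon\,\mathrm{diam}(\mathcal Y)^2.\tag{10}$$

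With $\bar\theta=\frac1N\sum_i\theta_i$, the limiting law of

$$\frac{N(N-1)\|\bar\theta-\theta^*\|^2}{\sum_i\|\theta_i-\bar\theta\|^2}\tag{11}$$

is within $\varepsilon$ of the Fisher distribution $F_{m,\,m(N-1)}$.

*Proof:* Under $\pi$, if $\theta_1,\dots,\theta_m$ lie in the ball, their regressors are almost surely independent. This follows by conditioning on one estimate at a time. The bound $\mathbb P(\chi_m^2>x)\le2^{m/2}e^{-x/4}$ then gives $1-\pi(\mathcal C)\le1-\pi(\mathcal G)\le\varepsilon$.

Under $\nu$, the mean square of $l(\theta)-r^*$ is at most $\kappa^2m\tau+\varepsilon\,\mathrm{diam}(\mathcal Y)^2$. Passing to $\pi_{\mathcal C}$ adds at most another $\varepsilon\,\mathrm{diam}(\mathcal Y)^2$. Finally, under $\pi$, (11) is the usual ratio of independent normalised chi-square variables. ∎

**Remark 4.** Statistic (11) gives a closed-loop confidence ball for $\theta^*$ without knowledge of $\sigma$. Also, $\bar\theta$ has covariance $\tau I/N$ under $\pi$, which is the noise averaging anticipated in [1]. Under (4) with a common rate, the mean obeys exactly the recursion of a single estimator.

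### C. Minimal Ensemble Size

**Theorem 3.** Consider (5) with $m\ge2$ and $\|\theta^*\|\le1/4$. Let $\mathcal Y$ be the unit ball, so that the maximiser is $l(\theta)=\theta/\max(1,\|\theta\|)$. Apply (7) under Assumptions 1 and 2.

1. If $N\ge m+1$, then $\lim_k\mathbb E\|y(k)-r^*\|^2\le m\eta\sigma^2/2$.
2. If $2\le N\le m$, every sweep contains a time at which
$$\|y(k)-r^*\|\ge\min(V,1/4),\qquad V=\|\theta_1(0)\wedge\cdots\wedge\theta_N(0)\|.$$
The volume $V$ is almost surely positive and does not depend on $\eta$ or the noise.

*Proof:* Here $\psi(\theta)$ is a positive multiple of $\theta$. For $N\ge m+1$, the set $\mathcal G$ therefore has full measure. Since $l$ is nonexpansive, Theorem 2 gives 1).

Each update adds a multiple of $\theta_j$ to $\theta_i$, with $j\ne i$. It therefore conserves $\theta_1\wedge\cdots\wedge\theta_N$, which is almost surely nonzero when $N\le m$.

Consider the ensemble after the first round of a sweep, and put $e=\max_j\|l(\theta_j)-r^*\|$. If $e<1/4$, then $l(\theta_j)=\theta_j$ and $\|\theta_j\|\le1/2$ for all $j$. Subtracting $\theta_1$ from $\theta_2$ in the exterior product gives $V\le\|\theta_1\|\|\theta_2-\theta_1\|\le e$. Hence $e\ge\min(V,1/4)$. All these set-points are visited in the same sweep: those with $j\ge2$ in the first round, and $l(\theta_1)$ in the second. ∎

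**Remark 5.** Geometric obstructions to closed-loop gradient learning go back to Becker, Kumar and Wei [19]. Here the obstruction is a conserved volume, which vanishes identically once $N=m+1$.

### D. Convergence Rate

Define

$$\mathrm{gap}=1-\sup\{\|\mathcal Tf\|^2:\ \|f\|=1,\ \textstyle\int f\,d\pi=0\}.$$

If $f_k$ is the density of $\Theta(k)$ with respect to $\pi$, then

$$\|f_{aS}-1\|^2\le(1-\mathrm{gap})^a\|f_0-1\|^2.\tag{12}$$

The difficulty is that (8) gives almost no contraction when the ensemble is nearly degenerate. The next lemma shows that it suffices for one estimator to be able to leave each such configuration.

**Lemma 4.** Let Assumptions 1 and 2 hold.

1. For every unit vector $w$, $\ \mathrm{gap}\le2N^2\eta\int(w^{\mathsf T}\psi)^2d\nu$.
2. Let $0<\lambda\le2/\eta$, and suppose that $\{\lambda_i<\lambda\}\subseteq\bigcup_{j=1}^ND_{ij}$ for each $i$. Suppose also that, for almost every value of the estimates other than $\theta_j$, the event $D_{ij}$ has probability at most $1/(4N^2)$ whenever $\theta_j$ is Gaussian with any mean and with covariance at least
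$$\tau\big[I-(I+Q_j/\lambda)^{-1}\big].\tag{13}$$
Then $\mathrm{gap}\ge\eta\lambda/(80N^6)$.

*Proof:* For 1), take $f=w^{\mathsf T}(\theta_1-\theta^*)$, so that $\|f\|^2=\tau$. For the chain started from $\pi$,

$$\|f\|^2-\|\mathcal Tf\|^2\le2\langle f,f-\mathcal Tf\rangle=\mathbb E\big(f(\Theta(S))-f(\Theta(0))\big)^2.$$

The last difference is a sum of $N-1$ increments. By (9), each has mean square $2\tau\,\mathbb E[\gamma_j(w^{\mathsf T}\psi_j)^2]$. The Cauchy–Schwarz inequality and $\gamma_j\le\eta$ give the claim.

For 2), put $t=\lceil N^2/(\eta\lambda)\rceil\le2N^2/(\eta\lambda)$ and define

$$\mathcal K_j=(\mathcal R_j^*\mathcal R_j)^t=\Gamma\big((M_jM_j^{\mathsf T})^t\big).$$

This self-adjoint operator redraws $\theta_j$ from a Gaussian law with covariance $\tau[I-(M_jM_j^{\mathsf T})^{2t}]$. That covariance dominates (13). To see this, use (8), the inequality $(1-x)^{2t}\le(1+2tx)^{-1}$ on $[0,1]$, and the fact that inversion reverses the order of positive definite matrices.

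Let $f$ have mean zero. Put $\Delta=\|f\|^2-\|\mathcal Tf\|^2$ and $f'=\mathcal R_{j-1}\cdots\mathcal R_1f$. By Lemma 1,

$$\|(I-\mathcal R_j^*\mathcal R_j)^{1/2}f\|\le\big(\|f'\|^2-\|\mathcal R_jf'\|^2\big)^{1/2}+\|f-f'\|\le(1+\sqrt S)\sqrt\Delta.$$

Since $(1-x^t)^2\le t(1-x)$ on $[0,1]$ and $(1+\sqrt S)^2\le2N^2$,

$$\|f-\mathcal K_jf\|^2\le2N^2t\Delta.\tag{14}$$

Write $U_i=\{\lambda_i<\lambda\}$. Jensen's inequality, self-adjointness and the hypothesis give

$$\|\mathbf 1_{D_{ij}}\mathcal K_jf\|^2\le\int(\mathcal K_j\mathbf 1_{D_{ij}})f^2\,d\pi\le\frac{\|f\|^2}{4N^2}.$$

Therefore

$$\|\mathbf 1_{U_i}f\|^2\le2\sum_j\|f-\mathcal K_jf\|^2+\frac{\|f\|^2}{2N}.\tag{15}$$

The event $U_i$ does not involve $\theta_i$. Outside $U_i$, the covariance bound (13) gives $\|(M_iM_i^{\mathsf T})^t\|\le2^{-1/2}$. Thus $\mathcal K_i$ contracts functions with zero mean in $\theta_i$ by that factor. As $1-2^{-1/2}>1/4$,

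$$\|f-\mathcal E_if\|^2\le16\|f-\mathcal K_if\|^2+\|\mathbf 1_{U_i}f\|^2.\tag{16}$$

The Efron–Stein inequality [20, Thm. 3.1] states that $\|f\|^2\le\sum_i\|f-\mathcal E_if\|^2$. Combining it with (14)–(16) yields

$$\tfrac12\|f\|^2\le(16+2N)\,2N^3t\Delta\le20N^4t\Delta.$$

Substituting the bound on $t$ completes the proof. ∎

## IV. Cross-Learning for Linear Systems

Consider $x(t+1)=Ax(t)+Bu(t)$ and $y(t)=Cx(t)$, with $x\in\mathbb R^n$. We use the plant assumption and regulator structure of [1].

**Assumption 4.** The pair $(A,B)$ is controllable and $\operatorname{rank}\begin{bmatrix}A-I&B\\C&0\end{bmatrix}=n+q$.

Choose $\Psi$ and $G$ with $(A-I)\Psi+BG=0$ and $C\Psi=I$. Choose $K$ with $(A-BK)^n=0$. For the $k$th pair $(i,j)$, set $\xi(k)=l(\theta_j(k))$ and apply

$$u(t)=-Kx(t)+(G+K\Psi)\xi(k),\qquad kn\le t<(k+1)n.\tag{17}$$

The reward measured at time $(k+1)n$ is used for the $k$th update in (7).

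**Theorem 4.** Under Assumption 4, the ensemble generated with (17) has the same law as for the single integrator. Under the hypotheses of Corollary 1, $\limsup_t\mathbb E\|y(t)-r^*\|^2$ is at most $(1+2c)^2$ times the right-hand side of (10), where $c=\max_{0\le s<n}\|C(A-BK)^s\Psi\|$.

*Proof:* For $0\le s\le n$,

$$x(kn+s)-\Psi\xi(k)=(A-BK)^s\big[x(kn)-\Psi\xi(k)\big].$$

At $s=n$ the right-hand side vanishes, so each measurement is taken exactly at $\xi(k)$. For $k\ge1$ we have $x(kn)=\Psi\xi(k-1)$, and hence

$$\|y(kn+s)-r^*\|\le(1+c)\|\xi(k)-r^*\|+c\|\xi(k-1)-r^*\|.$$

Minkowski's inequality and (10) give the bound. ∎

**Remark 6.** The deadbeat gain ensures that the measured output does not depend on the learner's own earlier set-points. Between measurements, the output may leave $\mathcal Y$.

## V. Quadratic Example

Consider a reward with known curvature and unknown height and location:

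$$J(\theta,y)=a+b^{\mathsf T}y-\tfrac12\|y\|^2,\qquad\theta=(a,b),\qquad b^*\in\mathcal Y=[-1,1]^q.\tag{18}$$

Here $m=q+1$ and $r^*=b^*$. We fold estimates outside $\mathcal Y$ back into it. That is, each coordinate of $l(\theta)$ is the triangular wave $\frac2\pi\arcsin(\sin\frac{\pi b_i}2)$. The map from $b$ to $l(\theta)$ is nonexpansive and is the identity on $\mathcal Y$.

**Theorem 5.** For (18) with this map $l$, let Assumptions 1 and 2 hold, with $\tau\le1$ and $N\ge q+2$. Then

$$2^{-23}q^{-2}N^{-11}\,\eta\tau\ \le\ \mathrm{gap}\ \le\ 2N^2\eta\tau .$$

*Proof:* For the upper bound, apply Lemma 4 with $w^{\mathsf T}\phi(y)$ proportional to $y_1-b_1^*$.

For the lower bound, we first show that for every $\theta$, every unit $w$, $0<s\le1$ and $e\ge0$,

$$\mathbb P\big(|w^{\mathsf T}\psi(\theta+s\zeta)|\le e\big)\le16qe/s.\tag{19}$$

The coordinates of $l(\theta+s\zeta)$ are independent, and each has density at most $2(\frac14+\frac1{s\sqrt{2\pi}})\le2/s$. Write $w=(w_0,w_1,\dots,w_q)$. If $|w_i|\ge1/(4q)$ for some $i\ge1$, conditioning on the other coordinates gives (19). Otherwise $|w^{\mathsf T}\psi|>1/2$ everywhere, and (19) is immediate.

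By conditioning, (19) also holds for any Gaussian with covariance at least $s^2I$. Taking $e=0$ shows that all $\lambda_j$ are positive almost everywhere.

Set $\lambda=\tau/(320(16q)^2N^5)$ and

$$D_{ij}=\{\lambda_i<\lambda\}\cap\{\psi_j\psi_j^{\mathsf T}\le NQ_j\}.$$

Since $N>m$, the regressors satisfy a nontrivial linear relation. If $j$ carries the coefficient of largest modulus, the Cauchy–Schwarz inequality gives $\psi_j\psi_j^{\mathsf T}\le NQ_j$. Thus the $D_{ij}$ cover $\{\lambda_i<\lambda\}$.

Fix all estimates except $\theta_j$. The covariance (13) is at least $s^2I$, where $s^2=\tau\lambda_j/(\lambda_j+\lambda)$. We claim that there is a unit vector $w$, independent of $\theta_j$, such that

$$|w^{\mathsf T}\psi_j|\le s\sqrt{20N\lambda/\tau}\quad\text{on }D_{ij}.\tag{20}$$

*Case $\lambda_j\le4\lambda$.* Let $w$ be a unit eigenvector of $Q_j$ for $\lambda_j$. On $D_{ij}$ we have $|w^{\mathsf T}\psi_j|\le\sqrt{N\lambda_j}\le s\sqrt{5N\lambda/\tau}$.

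*Case $\lambda_j>4\lambda$.* If $i=j$ or $\psi_i=0$, then $Q_i\ge Q_j$ and $D_{ij}$ cannot occur. Otherwise let $w$ be the unit vector along $Q_j^{-1}\psi_i$. Put $Q'=Q_j-\psi_i\psi_i^{\mathsf T}\ge0$, so that $Q_i=Q'+\psi_j\psi_j^{\mathsf T}$.

On $D_{ij}$ there is a unit vector $z$ with $z^{\mathsf T}Q_iz<\lambda$. Write $z=\alpha w+z'$ with $\psi_i^{\mathsf T}z'=0$. Then $w^{\mathsf T}Q'z'=0$, and so

$$z'^{\mathsf T}Q_jz'=z'^{\mathsf T}Q'z'\le z^{\mathsf T}Q'z<\lambda.$$

It follows that $\|z'\|<1/2$, $|\alpha|>1/2$ and $|z'^{\mathsf T}\psi_j|\le\sqrt{N\lambda}$. Also $|z^{\mathsf T}\psi_j|\le\sqrt\lambda$. Hence $|w^{\mathsf T}\psi_j|\le4\sqrt{N\lambda}$. Since $s^2\ge4\tau/5$, this proves (20).

By (19) and (20), the probability of $D_{ij}$ is at most $16q\sqrt{20N\lambda/\tau}=1/(4N^2)$. Since $L\ge1$, we have $\lambda\le1\le2/\eta$, and Lemma 4 gives the lower bound. ∎

The next result compares self-generated excitation with every alternative, including a designed dither. Its lower bound is the standard two-point argument used in dynamic pricing [21].

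**Corollary 2.** In (18), let $\theta'$ move the optimum by $4\sqrt\epsilon$ within $\mathcal Y$ while leaving the reward at $r^*$ unchanged. Suppose a causal controller has mean-square tracking error at most $\epsilon$ at times $0,\dots,T$ under $\theta^*$. Suppose that, from the same initial law, it also has error at most $\epsilon$ at time $T$ under $\theta'$. Then

$$T\ge\sigma^2/(16\epsilon^2).$$

For fixed $q$ and $N\ge q+2$, and small $\epsilon$, cross-learning with $\tau=\epsilon/(2q)$, started from $\pi$, meets both requirements with $T=O(\sigma^2/\epsilon^2)$.

*Proof:* The two rewards differ at $y$ by $(b'-b^*)^{\mathsf T}(y-r^*)$. The relative entropy between the two records before time $T$ is therefore at most $8T\epsilon^2/\sigma^2$. The event $\|y(T)-r^*\|<2\sqrt\epsilon$ has probability at least $3/4$ under $\theta^*$ and at most $1/4$ under $\theta'$. Pinsker's inequality gives the lower bound.

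Under $\theta^*$, cross-learning has error at most $q\tau$ at all times. Under $\theta'$, take densities and norms with respect to the product Gaussian centred at $\theta'$. Then

$$\|f_0\|^2=e^{N\|\theta'-\theta^*\|^2/\tau}\le e^{32Nq(q+1)}.$$

By Theorem 5 and (12), $\|f_T-1\|\le1/2$ after $O(1/(\eta\tau))=O(\sigma^2/\epsilon^2)$ steps. The Cauchy–Schwarz inequality then bounds the error by $q\tau+\frac12\tau\sqrt{q^2+2q}\le\epsilon$. ∎

## VI. Application for MPPT

As in [1], model the power as a polynomial of degree $d\ge2$ in the voltage $y$:

$$J(\theta,y)=\phi(y)^{\mathsf T}\theta,\qquad\phi(y)=[1,y,\dots,y^d]^{\mathsf T},\qquad\mathcal Y=[y_-,y_+]\subset(0,\infty).\tag{21}$$

If the true global maximum is unique, interior and nondegenerate, Remark 3 applies. Corollary 1 then holds with $d+2$ estimators and with $l$ the ordinary maximiser.

To obtain a rate, suppose a compact box $\Omega$ is known to contain $\theta^*$ in its interior. Suppose also that every $\theta\in\Omega$ has a unique, interior, nondegenerate maximiser. Define $l$ to be this maximiser on the half-open box, and extend it periodically to $\mathbb R^m$.

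**Theorem 6.** For (21) with this map $l$, let Assumptions 1 and 2 hold, with $\tau\le1$ and $N\ge d+2$. There are positive constants $c_1,c_2$, independent of $\eta$ and $\sigma$, such that

$$c_1\eta\tau^d\le\mathrm{gap}\le c_2\eta\tau^d.$$

In particular, the law of the ensemble converges exactly to $\pi$.

*Proof:* The map $l$ is bounded, and it is smooth near $\theta^*$. Thus $|l(\theta)-r^*|\le\kappa\|\theta-\theta^*\|$ globally, for some $\kappa$. Applying Lemma 4 with $w^{\mathsf T}\phi(y)$ proportional to $(y-r^*)^d$ gives the upper bound.

Inside $\Omega$, implicit differentiation gives $\nabla l=\phi'(l)/|\partial_y^2J|$. Positivity of the voltages gives $\phi'(y)^{\mathsf T}\phi(y')\ge y_-$ for all $y,y'\in\mathcal Y$. Along any direction $z=\phi(y')/\|\phi(y')\|$, the map $l$ therefore increases with slope bounded below within each translate of the box.

A segment of unit length meets a bounded number of translates. Within such a segment, the points at which $l$ lies within $e$ of a given value thus have total length $O(e)$. Integrating against a one-dimensional Gaussian density gives a constant $\Lambda\ge1$ such that

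$$\mathbb P\big(|l(\theta+s\zeta_1z)-y|\le e\big)\le\Lambda e/s\tag{22}$$

for all $\theta,y,y'$ and $0<s\le1$, where $\zeta_1\sim\mathcal N(0,1)$.

Set $s=\sqrt{\tau/2}$ and $e=s/(4\Lambda N^3)$. By Lagrange interpolation, any $d+1$ points of $\mathcal Y$ that are pairwise at least $e$ apart have a Gram matrix bounded below by $c_0e^{2d}I$. Here $c_0\in(0,1]$ depends only on $d$ and $\mathcal Y$. With $\lambda=c_0e^{2d}\le1$, the event $\{\lambda_i<\lambda\}$ is therefore covered by

$$D_{ij}=\{|l(\theta_j)-l(\theta_{j'})|<e\text{ for some }j'\ne j\},\qquad j=1,\dots,N.$$

Fix the estimates other than $\theta_j$, and let $z$ be the direction of one of their regressors. Since $\|\phi\|\ge1$, we have $Q_j/\lambda\ge zz^{\mathsf T}$. The covariance (13) thus dominates $s^2zz^{\mathsf T}$. By conditioning and (22), the probability of $D_{ij}$ is at most $N\Lambda e/s=1/(4N^2)$. Lemma 4 gives the lower bound. Convergence to $\pi$ follows from (12) and approximation of the initial density in $L^1(\pi)$. ∎

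**Remark 7.** A bounded, compactly supported initial density, such as the uniform initialisation in [1], has $\log\|f_0\|=O(1/\tau)$. By (12), any fixed accuracy in total variation is then reached in $O(\eta^{-1}\tau^{-d-1})$ steps. The constants in Theorems 5 and 6 have not been optimised.

## VII. Conclusion

An ensemble of constant-gain gradient estimators can supply its own excitation when no estimator learns from its own set-point. Under Gaussian noise and the stated boundedness and initialisation conditions, $m+1$ estimators suffice for cross-learning, and $m$ do not suffice in general. At a regular optimum, the limiting ensemble is exponentially close to a set of independent Gaussian samples about the true parameter. Non-Gaussian noise, convergence rates for general bases, and shared-data ensembles with more than $m-2$ distinct learning rates are not covered here.

## References

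[1] Z. Li, W.-H. Chen, J. Yang and Y. Yan, "Dual control of exploration and exploitation for auto-optimisation control with active learning," arXiv:2301.11984.

[2] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

[3] M. Krstić and H.-H. Wang, "Stability of extremum seeking feedback for general nonlinear dynamic systems," *Automatica*, vol. 36, 2000.

[4] P. Oveissi and A. Goel, "Asymptotically vanishing excitation without loss of parameter convergence," arXiv:2610.12353.

[5] S. Dong, H. Yang, Q. Liu and W.-H. Chen, "Real-time auto-optimization in unknown environments via structure-exploiting dual control for exploration and exploitation," arXiv:2605.22431.

[6] X. Lu and B. Van Roy, "Ensemble sampling," *Adv. Neural Inf. Process. Syst.*, 2017.

[7] D. Janz, A. Akhavan and C. Szepesvári, "Sharp analysis of linear ensemble sampling," arXiv:2602.08026.

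[8] T. Hwang and M. Oh, "Linear ensemble sampling with smaller ensembles," arXiv:2609.13954.

[9] A. Cassel and A. Rosenberg, "Quantile of means: A bonus-free ensemble method for minimax optimal reinforcement learning," arXiv:2606.20107.

[10] H. van Hasselt, "Double Q-learning," *Adv. Neural Inf. Process. Syst.*, 2010.

[11] W. R. Gilks, G. O. Roberts and E. I. George, "Adaptive direction sampling," *The Statistician*, vol. 43, 1994.

[12] J. Goodman and J. Weare, "Ensemble samplers with affine invariance," *Commun. Appl. Math. Comput. Sci.*, vol. 5, 2010.

[13] A. Garbuno-Inigo, N. Nüsken and S. Reich, "Affine invariant interacting Langevin dynamics for Bayesian inference," *SIAM J. Appl. Dyn. Syst.*, vol. 19, 2020.

[14] H. Y. Tan and Y. Chen, "Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants," arXiv:2609.03326.

[15] S. L. Adler, "Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions," *Phys. Rev. D*, vol. 23, 1981.

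[16] S. L. Cotter, G. O. Roberts, A. M. Stuart and D. White, "MCMC methods for functions: Modifying old algorithms to make them faster," *Statist. Sci.*, vol. 28, 2013.

[17] I. Halperin, "The product of projection operators," *Acta Sci. Math. (Szeged)*, vol. 23, 1962.

[18] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[19] A. Becker, P. R. Kumar and C.-Z. Wei, "Adaptive control with the stochastic approximation algorithm: Geometry and convergence," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[20] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[21] J. Broder and P. Rusmevichientong, "Dynamic pricing under a general parametric choice model," *Oper. Res.*, vol. 60, 2012.
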